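# Near-Optimal Worst-Case Rates for Quasi-Monte Carlo Simulation of Stable Markov Chains in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a deterministic method that approximates the distribution after $n$ steps of a Markov chain on a discrete state space of dimension $s$, with $N$ evaluations of the update function per step. El Haddad, Lécot and L'Ecuyer bounded the star discrepancy added by their sorting method by $\mathcal O(nN^{-1/(s+1)})$. Under weaker stability and regularity conditions, our bound is $\mathcal O(nN^{-1/2})$ up to logarithms, in every dimension, with nearly linear work per step. With more arithmetic, it becomes $n^{3/4}N^{-1/2}$ for stable monotone chains that move along the axes, and $n/N$ for stable chains with a bounded number of successors. For the classes considered, the first two rates are optimal in both $n$ and $N$, up to logarithms, among deterministic methods using as many evaluations. We also show that the exponent $1/(s+1)$ cannot be improved for the sorting method.

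**Keywords.** Markov chains, quasi-Monte Carlo, star discrepancy, worst-case error.

## 1 Introduction

The transient distribution of a Markov chain with many states is usually estimated by Monte Carlo (MC) simulation. With $N$ independent paths, the error is of order $N^{-1/2}$ in probability. Quasi-Monte Carlo (QMC) methods use deterministic inputs and aim at bounds that hold with certainty.

Lécot and Tuffin [LT04] simulate $N$ copies of a one-dimensional chain and sort them before each step. El Haddad, Lécot and L'Ecuyer [ELL08] extended this method to dimension $s$. For chains that change one coordinate at a time and satisfy variation and stability conditions, they obtained a worst-case error $\mathcal O(nN^{-1/(s+1)})$. Continuous state spaces are treated in [ELLN10], and a survey is given in [LMLT18].

Most later analyses concern randomized versions. The variance is $\mathcal O(N^{-3/2})$ for certain one-dimensional chains [LLT08], and $o(N^{-1})$ with a Hilbert sort, under regularity conditions [GC15]. A conditional mean square error bound $\mathcal O(N^{-1-1/(s+2)})$ for Metropolis–Hastings chains appears in [DDPZ26]. These are not worst-case bounds. Rotor-router schemes are deterministic, but their error at single states is bounded in terms of quantities such as the mixing time [SYKY13]. For the chains of [ELL08], we know of no earlier worst-case bound whose exponent is independent of $s$.

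In this paper we obtain such a bound and show that its exponent is the best possible. The method has to change, because we prove that the exponent $1/(s+1)$ is exact for the sort of [ELL08]. Instead of moving each of $N$ states once, we select a few representative states and move each of them many times. Apart from logarithmic factors and the initial error, we obtain the following rates for stable chains. The precise conditions are in Section 4.

- The error is $\mathcal O(nN^{-1/2})$ when the inputs leading into an orthant form a bounded number of boxes. This covers all chains of [ELL08], and the work per step is nearly linear in $N$.
- The error is $\mathcal O(n^{3/4}N^{-1/2})$ for monotone chains that move along the axes. This covers the chains of [ELL08] on $\mathbb Z^s$ that have bounded jumps.
- The error is $\mathcal O(Jn/N)$ when each state has at most $J$ successors.

We prove matching lower bounds for the first two classes. They apply to all deterministic methods that learn about the chain through $nN$ evaluations of its update function.

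Several ingredients come from earlier work. Litterer and Lyons [LL12] alternate branching and reduction in cubature on Wiener space. Reduction by repeated halving, with dyadic boxes as test sets, is classical [Mat99, ABN18]. Our halving derandomizes the self-balancing walk of Alweiss, Liu and Sawhney [ALS21] (see also [DM21]) by a pessimistic estimator [Rag88]. Shetty, Dwivedi and Mackey [SDM22] gave a randomized reduction from $N$ to $\sqrt N$ points in nearly linear time, and our Lemma 4 is a deterministic counterpart for the star discrepancy.

Section 2 describes the method. Section 3 collects the results on discrepancy and variation that it requires. The error bounds are proved in Section 4, and the examples giving the lower bounds are built in Section 5.

## 2 The method

Let $\{X_n,\ n\in\mathbb N\}$ be a time-homogeneous Markov chain on $\mathbf E=\prod_{r=1}^sE_r$, where each $E_r$ is a finite or infinite interval of $\mathbb Z$. Write $\mathcal P$ for its transition matrix and $\lambda_n=\lambda_0\mathcal P^n$ for the law of $X_n$. With $I=[0,1)$, the chain is given by an *update function* $\mathbf j:\mathbf E\times I^d\to\mathbf E$. That is, $X_{k+1}=\mathbf j(X_k,U_{k+1})$ for independent uniform $U_k$.

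A *dyadic list* is a finite list of states, possibly with repetitions, whose weights are powers of $1/2$ and sum to $1$. We identify it with the distribution it defines. Let $N=2^m$ with $m\ge1$, and let $K\le N$ be a power of two. The method has three parts:

1. Choose $N$ states whose empirical distribution $\widehat\lambda_0$ approximates $\lambda_0$.
2. From the dyadic list $\widehat\lambda_k$, select $K$ states, with empirical distribution $\nu_k$.
3. Advance each selected state by a quadrature rule, which gives $\widehat\lambda_{k+1}$.

**Selecting the states.** Suppose that the smallest weight $2^{-j}$ in the list is less than $1/K$. Since the weights sum to $1$, the number of entries of this weight is even. Pair them arbitrarily. Use Lemma 3 below, with $B=\lceil K^22^{-j}\rceil$, to choose one entry in each pair. Double its weight and delete the other entry. Repeat until all weights are at least $1/K$, then split the heavier entries into copies of weight $1/K$. The selection does not use the update function.

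**Advancing the states.** Each selected state $\mathbf i$ is replaced by a dyadic list $\mathcal Q(\mathbf i,\cdot)$ of its successors, so that
$$\widehat\lambda_{k+1}=\nu_k\mathcal Q .$$
We use three rules $\mathcal Q$.

*The uniform rule.* Let $Y\subset I^d$ be a Hammersley set of $L=N/K$ points. Its discrepancy with respect to all boxes satisfies
$$D(Y)=\mathcal O\big(L^{-1}(1+\log L)^{d-1}\big), \tag{1}$$
see [Nie92, Chapter 3]. Give weight $1/L$ to $\mathbf j(\mathbf i,\mathbf y)$ for each $\mathbf y\in Y$.

*The graded rule.* We say that the chain *moves along the axes* if $d=1$ and, for each $\mathbf i$, the interval $I$ splits into consecutive, possibly empty, intervals $I_0,\dots,I_s$ as follows. On $I_0$ we have $\mathbf j(\mathbf i,u)=\mathbf i$. On $I_r$, $r\ge1$, the state $\mathbf j(\mathbf i,u)$ differs from $\mathbf i$ exactly in coordinate $r$, and this coordinate is nondecreasing in $u$. This is the update function of [ELL08, Section 4].

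The intervals $I_r$ cut the grid $\{a/N:0\le a<N\}$ into at most $s+1$ *runs*. One evaluation tells which $I_r$ contains $u$, so the runs can be found by bisection. Fix $0<\varepsilon\le1$. Split each run into two halves whose sizes differ by at most one. Cover each half by groups of consecutive points, starting from the end of the run and moving toward its middle. When $a$ points of the half are covered and $a'$ remain, the size of the next group is the largest power of two not exceeding
$$\min\{a',\max(1,\varepsilon a)\}.$$
Evaluate $\mathbf j(\mathbf i,\cdot)$ at the first point of each group. The weight of the result is the size of the group divided by $N$.

*The exhaustive rule.* Suppose that $d=1$ and that $\mathbf j(\mathbf i,\cdot)$ takes at most $J$ values, each on one interval. Find by bisection the runs of grid points on which it is constant. Give each successor the length of its run divided by $N$, and split this weight according to its binary expansion. The number of evaluations and the number of entries are both at most $J(m+1)$.

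For all three rules, the weights in $\widehat\lambda_{k+1}$ are at least $2^{-2m}$.

## 3 Discrepancies, variations and balancing

From now on, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $s$ and $d$. An *operation* is a comparison, an arithmetic operation, or an evaluation of an elementary function on real numbers.

**The star discrepancy.** Let $\mathcal F$ be the family of orthants
$$F_{\mathbf h}=\{\mathbf i\in\mathbf E: i_r<h_r,\ 1\le r\le s\},\qquad \mathbf h\in(\mathbb Z\cup\{\infty\})^s,$$
and let $\chi_F$ be the indicator of $F$. For distributions $\mu$ and $\lambda$, put
$$D^*(\mu,\lambda)=\sup_{F\in\mathcal F}|\mu(F)-\lambda(F)|.$$
The value $h_r=\infty$ is needed for the Koksma–Hlawka inequality when $E_r$ has a largest element. We read the hypotheses of [ELL08] with the same convention.

**The upper variation.** For $w:\mathbf E\to\mathbb R$, let $V^*(w)$ be the least value of $\sum_F|a_F|$ over the representations
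$$w=c+\sum_{F\in\mathcal F\setminus\{\emptyset,\mathbf E\}}a_F\chi_F , \tag{2}$$
and $V^*(w)=\infty$ if there is no absolutely summable one. Summation by parts in each coordinate shows that $c$ is the value, or limit, of $w$ at the upper corner of $\mathbf E$. It also shows that the $a_F$ are, up to sign, the mixed differences of $w$ and of its restrictions to the upper faces. Thus $V^*$ is the upper variation of [ELL08].

**Lemma 1.** *We have $|\mu w-\lambda w|\le V^*(w)D^*(\mu,\lambda)$. If $0\le w\le1$ and $V^*(w)\le\Lambda$ with $\Lambda\ge1$, then $V^*(w^2)\le3\Lambda^2$.*

*Proof.* For the first claim, integrate (2). For the second, square (2), and use that $0\le c\le1$ and that $\mathcal F$ is closed under intersection. ∎

**Balancing.** The next lemma is a deterministic form of the walk of [ALS21]. Smaller bounds can be reached in polynomial time [GFL26], but we need the quadratic cost.

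**Lemma 2.** *Let $v_1,\dots,v_T$ be vectors of Euclidean norm at most $1$, each with at most $\kappa$ nonzero entries. In $\mathcal O(\kappa^2T^2)$ operations one can find signs $\sigma_t$ such that*
$$\Big\|\sum_t\sigma_tv_t\Big\|_\infty\le c:=2\log(4\kappa T).$$

*Proof.* Discard the unused coordinates, so that at most $\kappa T$ remain. For any signs, put
$$S_t=\sum_{i\le t}\sigma_iv_i,\qquad \rho_t=\sigma_t+\langle S_{t-1},v_t\rangle/c .$$
A *test* is a pair $(\theta,\tau)$ equal to $(e,T)$ for a coordinate vector $e$, or to $(v_t,t-1)$ for some $t$. There are at most $2\kappa T=e^{c/2}/2$ tests.

For each test, set $\theta_\tau=\theta$ and define, for $t=\tau,\dots,1$,
$$\beta_t=\langle\theta_t,v_t\rangle,\qquad \theta_{t-1}=\theta_t-\beta_tv_t/c .$$
Put $\beta_t=0$ for $t>\tau$. These numbers do not depend on the signs. We have $\langle\theta_t,S_t\rangle=\langle\theta_{t-1},S_{t-1}\rangle+\beta_t\rho_t$. Since $c\ge1$, we also have $\|\theta_{t-1}\|_2^2\le\|\theta_t\|_2^2-\beta_t^2/c$. Therefore
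$$\langle\theta,S_\tau\rangle=\sum_t\beta_t\rho_t,\qquad \sum_t\beta_t^2\le c. \tag{3}$$

Define
$$\Phi_t=\sum_{\text{tests}}\cosh\Big(\sum_{i\le t}\beta_i\rho_i\Big)\exp\Big(\frac12\sum_{i>t}\beta_i^2\Big).$$
By (3), $\Phi_0\le e^c/2$. Also by (3), the inequality $\Phi_t\le e^c/2$ implies $|\langle\theta,S_\tau\rangle|\le c$ for every test with $\tau\le t$.

Choose each $\sigma_t$ in turn so as to minimize $\Phi_t$. Suppose that $\Phi_{t-1}\le e^c/2$. The test $(v_t,t-1)$ gives $|\langle S_{t-1},v_t\rangle|\le c$, so there is a random sign with mean $-\langle S_{t-1},v_t\rangle/c$. For that sign, $\rho_t$ is centered and ranges over an interval of length $2$. Hoeffding's lemma gives $\mathbb E e^{\pm\beta_t\rho_t}\le e^{\beta_t^2/2}$, hence $\mathbb E\Phi_t\le\Phi_{t-1}$. The minimizing sign therefore satisfies $\Phi_t\le\Phi_{t-1}$. By induction $\Phi_T\le e^c/2$, and the tests $(e,T)$ give the bound.

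Computing the $\beta_t$ and the tail sums of their squares takes $\mathcal O(\kappa T)$ operations per test. Each sign then takes $\mathcal O(1)$ operations per test. ∎

**Lemma 3.** *Let $(\mathbf i_t,\mathbf i'_t)$, $1\le t\le T$, be pairs of states, with $2T\le2^{2m}$, and let $B\ge1$ be an integer. In $\mathcal O(TBm^{2s})$ operations one can find signs $\sigma_t$ such that, for all $F\in\mathcal F$,*
$$\Big|\sum_t\sigma_t\big(\chi_F(\mathbf i_t)-\chi_F(\mathbf i'_t)\big)\Big|\le Cm^{(3s+3)/2}\lceil T/B\rceil^{1/2}.$$

In the selection, we keep $\mathbf i_t$ if $\sigma_t=1$, and $\mathbf i'_t$ otherwise.

*Proof.* Replace each coordinate by its rank among the distinct values that occur, so that the states lie in $\{0,\dots,2^{2m}-1\}^s$. Put $\ell=2m+1$. There are fewer than $2^{s\ell}$ dyadic boxes in this cube, and each state lies in $\ell^s$ of them. On the given states, each $F$ agrees with a disjoint union of at most $\ell^s$ dyadic boxes.

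Let $v_t$ be the difference of the incidence vectors of $\mathbf i_t$ and $\mathbf i'_t$ with respect to these boxes. It has at most $2\ell^s$ nonzero entries, all equal to $\pm1$. Divide the pairs into $G=\lceil T/B\rceil$ blocks of at most $B$ pairs. Apply Lemma 2 to the vectors $v_t/\sqrt{2\ell^s}$ in each block. The signed block sums $z_1,\dots,z_G$ of the $v_t$ then satisfy $\|z_g\|_\infty\le\Delta:=C\ell^{s/2+1}$.

We now give each block an overall sign, by the hyperbolic cosine rule [Spe77]. Let $R\le2^{s\ell}$ be the number of boxes in use, and put $\gamma=\Delta^{-1}\sqrt{2\log(2R)/G}$. Choose the signs one at a time to minimize $\sum_i\cosh(\gamma Z_i)$, where $Z$ is the current signed sum of the $z_g$. Averaging over the two choices shows that each step multiplies this quantity by at most $\cosh(\gamma\Delta)\le e^{\gamma^2\Delta^2/2}$. At the end,
$$\|Z\|_\infty\le\frac{\log(2R)}{\gamma}+\frac{G\gamma\Delta^2}{2}=\Delta\sqrt{2G\log(2R)} .$$
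Multiplying by $\ell^s$ gives the stated bound.

Ranking the coordinates and indexing the boxes by sorting costs $\mathcal O(T\ell^{s+1})$. The calls to Lemma 2 cost $\mathcal O(TB\ell^{2s})$. The last stage reads only the nonzero entries of the $z_g$ and costs $\mathcal O(T\ell^s)$. ∎

Put $\alpha=(3s+5)/2$.

**Lemma 4.** *If $\widehat\lambda_k$ has at most $N$ entries, all of weight at least $2^{-2m}$, then the selection takes $\mathcal O((N+mK^2)m^{2s})$ operations, and*
$$D^*(\nu_k,\widehat\lambda_k)\le\delta:=Cm^\alpha/K .$$

*Proof.* There are at most $2m$ rounds. The round at weight $2^{-j}$ has $T_j\le2^{j-1}$ pairs, and $2^j\ge2K$. With $B_j=\lceil K^22^{-j}\rceil$ we get
$$\lceil T_j/B_j\rceil\le(2^j/K)^2,\qquad T_jB_j\le K^2+T_j .$$
The round changes the mass of $F$ by $2^{-j}$ times the sum in Lemma 3, hence by at most $Cm^{(3s+3)/2}/K$. Each pair removes one entry, so $\sum_jT_j\le N$. Summing over the rounds proves both claims. ∎

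**The error of the graded rule.** For monotone functions, this error is controlled by the conditional standard deviation.

**Lemma 5.** *The graded rule uses at most $C_1m/\varepsilon$ evaluations per state, where $C_1\ge1$ depends only on $s$. Let $w:\mathbf E\to[0,1]$ be nonincreasing in each coordinate. Put $\zeta=(\mathcal P(w^2)-(\mathcal Pw)^2)^{1/2}$ and $\eta=2(s+1)/N$. Then, at every state,*
$$|(\mathcal Q-\mathcal P)w|\le\varepsilon\zeta+\eta,\qquad |(\mathcal Q-\mathcal P)(w^2)|\le2\varepsilon\zeta+\eta .$$

*Proof.* The bisections use at most $s(m+1)$ evaluations. In each half of a run, at most $2/\varepsilon+1$ groups are formed while $\varepsilon a<2$. Each later group multiplies $a$ by at least $1+\varepsilon/2$, or divides $a'$ by at least $2$. This proves the first claim.

Consider the first $\tau$ points of a run of $R$ points. At most one group meets both this segment and its complement. Such a group has more than one point, so its size is at most $\varepsilon a$. It lies within one half of the run, so $a\le\min(\tau,R-\tau)$.

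Now let $A\subset I$ meet each $I_r$ in an initial segment. Let $|A|$ be its length, $\widetilde A$ the proportion of grid points in $A$, and $\omega(A)$ the total weight of the evaluation points in $A$. Summing over the runs gives $|\omega(A)-\widetilde A|\le\varepsilon\min(\widetilde A,1-\widetilde A)$. Since $\widetilde A$ differs from $|A|$ by at most $(s+1)/N$,
$$\big|\omega(A)-|A|\big|\le\varepsilon\min(|A|,1-|A|)+\eta. \tag{4}$$

Fix $\mathbf i$ and let $f(u)=w(\mathbf j(\mathbf i,u))$. This function is nonincreasing on each $I_r$, so (4) applies to $A_t=\{f>t\}$. For every $c\in[0,1]$,
$$\int_0^1\min(|A_t|,1-|A_t|)\,dt\le\int_0^c(1-|A_t|)\,dt+\int_c^1|A_t|\,dt=\int_I|f-c| .$$
Integrating (4) over $t$ gives $|(\mathcal Q-\mathcal P)w(\mathbf i)|\le\varepsilon\int_I|f-c|+\eta$. Take $c=\mathcal Pw(\mathbf i)$ and apply the Cauchy–Schwarz inequality. For $w^2$, repeat the argument with $f^2$ and $c^2$, and use $|f^2-c^2|\le2|f-c|$. ∎

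## 4 Convergence analysis

We use the following conditions.

- **(C1)** *Stability.* For some $\Lambda\ge1$, we have $V^*(\mathcal P^k\chi_F)\le\Lambda$ for all $k\ge0$ and $F\in\mathcal F$.
- **(C2)** For all $\mathbf i$ and $F$, the set $\{\mathbf u\in I^d:\mathbf j(\mathbf i,\mathbf u)\in F\}$ is a disjoint union of at most $v$ boxes.
- **(C3)** The chain moves along the axes.
- **(C4)** *Monotonicity.* Every $\mathcal P^k\chi_F$ is nonincreasing in each coordinate.

The hypotheses of [ELL08, Proposition 1] are (C3), the inequality
$$V^*(\mathcal P\chi_F)\le1\quad\text{for all }F\in\mathcal F, \tag{5}$$
and bounds on the variations of three further families of functions. These are the probability $q$ of staying, the probability $p_r$ of moving along axis $r$, and the probability $p_{h,r}$ of moving along axis $r$ to a value below $h$. We do not need these last bounds.

**Lemma 6.** *Condition (C3) implies (C2) with $v=s+1$. Inequality (5) implies (C1) with $\Lambda=1$. If $\mathbf E=\mathbb Z^s$ and the jumps are bounded, then (5) also implies (C4).*

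*Proof.* Under (C3), the set in (C2) meets each $I_r$ in an interval. Under (5), applying $\mathcal P$ to (2) gives $V^*(\mathcal Pw)\le V^*(w)$.

For the last claim, write $\mathcal P\chi_{F'}$ in the form (2), where $F'\ne\mathbf E$. Letting all coordinates tend to $+\infty$ gives $c=0$. Letting them tend to $-\infty$ gives $\sum a_F=1$. Since $\sum|a_F|\le1$, all $a_F$ are nonnegative. By induction, $\mathcal P^k\chi_{F'}$ is a nonnegative combination of indicators of orthants. ∎

The main result is the following. Its constants do not depend on the size of the state space.

**Proposition 1.** *Assume (C1), let $n\ge1$, and put $D_0=D^*(\widehat\lambda_0,\lambda_0)$ and $m=\log_2N$. With at most $N$ evaluations of the update function per step, the method achieves the following bounds.*

*(a) Under (C2), with the uniform rule and $\mathcal O(Nm^{2s+1})$ further operations per step,*
$$D^*(\widehat\lambda_n,\lambda_n)\le\Lambda D_0+C\Lambda\,(m^\alpha+vm^{d-1})\,\frac{n}{\sqrt N}.$$

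*(b) Under (C3) and (C4), with the graded rule, parameters depending on $n$, and $\mathcal O(\sqrt n\,Nm^{2s+1})$ further operations per step,*
$$D^*(\widehat\lambda_n,\lambda_n)\le\Lambda D_0+C\Lambda\,m^\alpha\,\frac{n^{3/4}}{\sqrt N}.$$

*(c) If $d=1$ and each $\mathbf j(\mathbf i,\cdot)$ takes at most $J$ values, each on one interval, then with the exhaustive rule and $\mathcal O(N^2m^{2s-1})$ further operations per step,*
$$D^*(\widehat\lambda_n,\lambda_n)\le\Lambda D_0+C\Lambda\,m^{\alpha+1}\,\frac{Jn}{N}.$$

*Proof.* Fix $F\in\mathcal F$ and put $w_k=\mathcal P^{n-k}\chi_F$. Since $w_k=\mathcal Pw_{k+1}$ and $\widehat\lambda_{k+1}=\nu_k\mathcal Q$,
$$\widehat\lambda_n(F)-\lambda_n(F)=(\widehat\lambda_0-\lambda_0)w_0+\sum_{k<n}(\nu_k-\widehat\lambda_k)w_k+\sum_{k<n}\nu_k(\mathcal Q-\mathcal P)w_{k+1}.$$
Lemmas 1 and 4 give
$$|\widehat\lambda_n(F)-\lambda_n(F)|\le\Lambda D_0+\Lambda n\delta+\sum_{k<n}|\nu_k(\mathcal Q-\mathcal P)w_{k+1}|. \tag{6}$$
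In each case below, the operation count follows from Lemma 4 and the choice of $K$.

(a) Take $K=2^{\lfloor m/2\rfloor}$. By (C2), $D^*(\nu_k\mathcal Q,\nu_k\mathcal P)\le vD(Y)$. By Lemma 1, each term of the last sum in (6) is at most $\Lambda vD(Y)$. The bound follows from (1).

(b) Let $K$ be the largest power of two not exceeding $n^{1/4}\sqrt N$, and let $\varepsilon=C_1mK/N$. If $\varepsilon>1$, the claimed bound exceeds $1$ for a suitable $C$, and any output satisfies it. Otherwise $K\le N$, and Lemma 5 shows that a step uses at most $N$ evaluations.

Put
$$\zeta_k^2=\mathcal P(w_{k+1}^2)-w_k^2,\qquad \Sigma=\sum_{k<n}\nu_k(\zeta_k^2),\qquad x=\varepsilon\sqrt n,\qquad y=n\eta+\Lambda n\delta .$$
The Cauchy–Schwarz inequality gives $\sum_k\nu_k\zeta_k\le\sqrt{n\Sigma}$. By (C4), Lemma 5 applies to $w_{k+1}$, and (6) becomes
$$|\widehat\lambda_n(F)-\lambda_n(F)|\le\Lambda D_0+y+x\sqrt\Sigma. \tag{7}$$

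Along the exact chain, $w_k(X_k)$ is a bounded martingale, so its expected conditional variances have a bounded sum. We show that the same holds for the computed distributions. By the second inequality of Lemma 5 and by Lemma 1,
$$\nu_k(\zeta_k^2)\le\widehat\lambda_{k+1}(w_{k+1}^2)-\widehat\lambda_k(w_k^2)+2\varepsilon\,\nu_k\zeta_k+\eta+3\Lambda^2\delta .$$
Summing over $k$ gives $\Sigma\le1+3\Lambda y+2x\sqrt\Sigma$. If $x,y\le1$, it follows that
$$\sqrt\Sigma\le2x+\sqrt{1+3\Lambda y}\le4\Lambda .$$
Then (7) yields
$$D^*(\widehat\lambda_n,\lambda_n)\le\Lambda D_0+y+4\Lambda x,$$
and this inequality is trivial if $x>1$ or $y>1$.

Finally, $x\le C_1mn^{3/4}N^{-1/2}$. Since $K\le N$, we have $\eta\le2(s+1)/K$, so
$$y\le C\Lambda m^\alpha n/K\le2C\Lambda m^\alpha n^{3/4}N^{-1/2}.$$

(c) Let $K$ be the largest power of two with $KJ(m+1)\le N$. If there is none, the bound is trivial. The proportion of grid points in an interval differs from its length by at most $1/N$. Hence $D^*(\nu_k\mathcal Q,\nu_k\mathcal P)\le J/N$, and we conclude as in (a). ∎

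In case (a), $\widehat\lambda_n$ is the empirical distribution of $N$ states, as in [ELL08]. In the other cases, one more selection gives equal weights and changes only the constant $C$.

By Lemma 6, part (a) applies to every chain covered by [ELL08, Proposition 1], and it improves the exponent of $N$ for all $s\ge2$. For such chains on $\mathbb Z^s$ with bounded jumps, part (b) also improves the exponent of $n$, even when $s=1$.

Any random walk on $\mathbb Z^s$ satisfies (5), because $\mathcal P\chi_F$ is an average of translates of $\chi_F$. Part (c) therefore applies, with $J=4$, to the bivariate lattice walk of [ELL08, Section 5.2], which does not move along the axes.

## 5 Worst-case examples

The chains in this section may depend on $n$, on $N$ and on the method. Each of them changes only one fixed coordinate $i_r$. If $g(i_r)$ vanishes for large $i_r$ and has total variation $V$, then $g(i_r)\prod_{r'\ne r}\mathbf 1\{i_{r'}<h_{r'}\}$ has upper variation at most $V$. It therefore suffices to check (5) or (C1) in dimension one.

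### 5.1 The sorting method

The method of [ELL08] uses $N=b^{d_1+\dots+d_s}$ states. It sorts them into $b^{d_1}$ batches by the first coordinate, sorts each batch into $b^{d_2}$ batches by the second coordinate, and so on. Each state thus gets a label $\mathbf k=(k_1,\dots,k_s)$ with $0\le k_r<b^{d_r}$. It then moves with an input $u_{\mathbf k}\in I$ determined by the point set.

**Proposition 2.** *For every choice of $b,d_1,\dots,d_s$ and of the point set, there is a chain on $\mathbb N^s$ that satisfies the hypotheses of [ELL08], with all variation bounds at most $2$, and an initial distribution $\lambda_0=\widehat\lambda_0$, for which the sorting method gives*
$$D^*(\widehat\lambda_1,\lambda_1)\ge\tfrac15N^{-1/(s+1)}.$$

*Proof.* Fix $r$. Call a family of numbers $\gamma_{\mathbf k}\in[0,1]$ *admissible* if $\gamma_{\mathbf k}\ge\gamma_{\mathbf l}$ whenever $\mathbf k$ and $\mathbf l$ agree in their first $r-1$ entries and $k_r<l_r$.

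Given such a family, order the labels by decreasing $\gamma_{\mathbf k}$, breaking ties by increasing $k_r$. In this order, give the states $\mathbf i_{\mathbf k}$ the $r$th coordinates $2,\dots,N+1$. For $r'\ne r$, let coordinate $r'$ of $\mathbf i_{\mathbf k}$ be $k_{r'}$. At every stage of the sort the batches are strictly separated, so $\mathbf i_{\mathbf k}$ receives the label $\mathbf k$. Let $\lambda_0$ be the empirical distribution of these states.

Define a nonincreasing function $g$ by $g(0)=g(1)=1$, $g(i_{\mathbf k,r})=\gamma_{\mathbf k}$, and $g=0$ beyond $N+1$. The chain replaces $i_r$ by $0$ if $u<g(i_r)$, and by $1$ otherwise. It satisfies (C3) and (5). Here $q=\mathbf 1\{i_r=0\}$, and the other functions in the hypotheses are $0$, $1-q$ or $g-q$, so their variations are at most $2$. The error on $\{i_r<1\}$ is
$$e(\gamma)=\frac1N\sum_{\mathbf k}\big(\mathbf 1\{u_{\mathbf k}<\gamma_{\mathbf k}\}-\gamma_{\mathbf k}\big).$$

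For $r<s$, set $\gamma_{\mathbf k}=0$ when $k_r>0$ and leave the other $Nb^{-d_r}$ values free. Each free term has oscillation $1$, so $\sup|e|\ge\frac12b^{-d_r}$.

For $r=s$, put $H=\lfloor b^{d_s/2}\rfloor$. For each $(k_1,\dots,k_{s-1})$, divide the values of $k_s$ into $H$ consecutive groups of size at least $H$. On the $a$th group, give $\gamma$ a freely chosen constant value in $[1-a/H,\,1-(a-1)/H]$. As a function of this value, the sum over the group either has a jump of at least $1$, or is linear and falls by at least $1$. Hence
$$\sup|e|\ge\tfrac12Hb^{-d_s}\ge\tfrac14b^{-d_s/2}.$$

The $s+1$ numbers $b^{-d_1},\dots,b^{-d_{s-1}},b^{-d_s/2},b^{-d_s/2}$ have product $1/N$. One of them is therefore at least $N^{-1/(s+1)}$. ∎

### 5.2 Arbitrary deterministic methods

We now consider any deterministic procedure that knows $\lambda_0$, evaluates $\mathbf j$ at no more than $nN$ adaptively chosen arguments, and returns estimates $\widehat\lambda(F)$. Its memory and its other computations are unrestricted. Its error is $\sup_F|\widehat\lambda(F)-\lambda_n(F)|$. For $n=1$, the next result is close to the known lower bound for integrating bivariate monotone functions [Pap93].

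**Proposition 3.** *There is an absolute constant $c>0$ such that, for all $s,n,N\ge1$ and every such procedure on $\mathbf E=\mathbb Z^s$:*

*(a) some chain with bounded jumps that satisfies the hypotheses of [ELL08], with variation bounds $1$, and hence also (C4), gives an error of at least $c\min(1,n^{3/4}N^{-1/2})$;*

*(b) some chain that satisfies (C3), and (C1) with $\Lambda=5$, gives an error of at least $c\min(1,nN^{-1/2})$.*

*Proof.* Only the first coordinate moves. We write it as $kW+x$, with *level* $k\in\mathbb Z$ and *position* $0\le x<W$. The chain starts at level $0$, and every step raises the level by one. In each part we run the procedure on a reference chain, and then alter $\mathbf j$ only at arguments that were not evaluated. The output is the same for both chains. For one of them, the error is therefore at least half the discrepancy between their laws at time $n$.

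(a) Put $t=\lceil n/2\rceil$ and
$$L=\Big\lceil\max\big(4\sqrt N\,t^{-1/4},\,8\pi\sqrt t\big)\Big\rceil,\qquad M=L\lceil\sqrt t\rceil,\qquad W=M+nL .$$
The initial position is uniform on $\{0,\dots,M-1\}$. For even $k$, let $\xi_k(u)=\lfloor Lu\rfloor$. For odd $k$, let $\xi_k(u)$ be obtained by inversion from the distribution
$$\psi(y)=\frac2L\sin^2\frac{\pi y}{L},\qquad 0\le y<L .$$
At level $k$, the position changes by
$$x\mapsto\min\{x+\xi+\theta(k,x,\xi),\,W-1\},\qquad \xi=\xi_k(u),$$
where $\theta$ takes values in $\{0,1\}$. The truncation has no effect during the first $n$ steps.

For any $\theta$, the new first coordinate is nondecreasing in the old one and in $u$. So (C3) and (5) hold. Moreover $q=0$, $p_1=1$, each $p_{h,1}$ is monotone, and the jumps are bounded.

The reference chain has $\theta=0$. Consider the *cells* $(k,x,\xi)$ for the $t$ even levels $0\le k<n$. A cell is *visited* if the procedure makes an evaluation at level $k$ and position $x$ with $\lfloor Lu\rfloor=\xi$. The altered chain has $\theta=1$ exactly on the unvisited cells. Drive both chains with the same initial state and inputs, and call their positions $x_k$ and $x'_k$. Then $x'_n=x_n+Z$, where $Z\le t$ counts the unvisited cells used by the altered chain.

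We first bound $\mathbb EZ$ from below. Recall that the Hellinger affinity $\sum_y\sqrt{\mu(y)\mu'(y)}$ is jointly concave, and that laws with affinity $a$ have total variation distance at most $\sqrt{1-a^2}$. The affinity of $\psi$ and its translate by one is
$$\frac2L\sum_{y=0}^{L-1}\sin\frac{\pi y}{L}\sin\frac{\pi(y-1)}{L}=\cos\frac\pi L .$$
From a common position at an even level, the two-step laws of the chains are mixtures, with the same weights, of translates of $\psi$ that differ by $0$ or $1$. Their affinity is thus at least $\cos(\pi/L)$. For even $k<n$, the laws of $(x_0,x_2,\dots,x_k)$ and $(x'_0,x'_2,\dots,x'_k)$ then have affinity at least $\cos^t(\pi/L)$. So the total variation distance between the laws of $x_k$ and $x'_k$ is at most
$$\sqrt{1-\cos^{2t}(\pi/L)}\le\pi\sqrt t/L\le1/8 .$$

The position $x_k$ is $x_0$ plus an independent variable, so the reference chain uses any given cell with probability at most $1/(ML)$. At most $nN\le2tN$ cells are visited, and $ML\ge16N$. Therefore
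$$\mathbb EZ\ge t-\frac{nN}{ML}-\frac t8\ge\frac{3t}4 .$$

Next, $x_n-x_0$ has variance at most $nL^2/4\le tL^2/2$. By Chebyshev's inequality, there is an interval $\Gamma$ of at most $M+2L\sqrt t\le3M$ integers with $\mathbb P[x_n\in\Gamma]\ge1/2$. Hence
$$\sum_{\min\Gamma<h\le\max\Gamma+t}\mathbb P[x_n<h\le x'_n]\ \ge\ \mathbb E\big[Z\,\mathbf 1\{x_n\in\Gamma\}\big]\ \ge\ \frac{3t}{4}-\frac t2=\frac t4 .$$
Since $t\le M$, the sum has at most $4M$ terms. Each term is the difference between the two probabilities of $\{i_1<nW+h\}$ at time $n$. One of these differences is at least $t/(16M)\ge\sqrt t/(32L)$. The choice of $L$ now gives (a).

(b) For $n=1$, use (a). For $n\ge2$, put
$$t=\lfloor n/2\rfloor,\qquad L=\lceil\sqrt{6N}\rceil,\qquad R=nN+2,\qquad W=2LR .$$
The initial position is uniform on $\{1,\dots,L\}$. Position $0$ always leads to position $0$. For $x\ge1$, write $\bar x=\min(x,L)$ and $\xi=\lfloor Lu\rfloor$. At an even level,
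$$x\mapsto R(\bar x+\xi)+\rho_k\,\theta(k,\bar x,\xi),$$
where $0<\rho_k<R$ and $\theta\in\{0,1\}$. At an odd level, $x\mapsto1+\xi$, except for at most one position, the *trap*, which leads to $0$. Condition (C3) holds.

The reference chain has $\theta=0$ and no traps, so it never reaches position $0$. Define visited cells $(k,\bar x,\xi)$ as before. For each of the $t$ even levels $0\le k\le n-2$, let $A_k$ be the number of unvisited cells. Since $n\le3t$,
$$\sum_kA_k\ge tL^2-nN\ge tL^2/2 .$$
Some diagonal $\bar x+\xi=a_k$ contains at least $A_k/(2L)$ unvisited cells. Set $\theta=1$ on these cells only. Choose $\rho_k$ so that the position $Ra_k+\rho_k$ at level $k+1$ was never evaluated, which is possible because $R-1>nN$. Make this position the trap of level $k+1$.

In the altered chain, the position at an even level, given that it is not $0$, is uniform on $\{1,\dots,L\}$. The trap at level $k+1$ is then hit with conditional probability at least $A_k/(2L^3)$. So the set $\{i_1\le nW\}$ has probability at least $1-e^{-t/(4L)}$ at time $n$. Its probability is $0$ for the reference chain, which gives the claimed error.

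It remains to check (C1) for both chains. Let $w=\mathcal P^j\mathbf 1\{i_1<h\}$ with $j\ge1$. There is a level $k$ such that $w=1$ below it and $w=0$ above it. We bound the variation within level $k$.

- If $k$ is odd, $w$ is constant there except at position $0$ and at the trap. The variation is at most $3$.
- If $k$ is even and $j=1$, $w$ is monotone there. The variation is at most $1$.
- If $k$ is even and $j\ge2$, each $x\ge1$ leads to the next trap with probability $0$ or $1/L$. So on $x\ge1$ the values of $w$ differ by at most $1/L$, and $w$ is constant for $x\ge L$. Including position $0$, the variation is at most $2$.

The two ends of the level add at most $2$, so $V^*(w)\le5$. ∎

In both examples $\lambda_0$ is uniform on a segment, so $N$ quantiles give $D_0\le1/N$. Thus Proposition 3(a) matches Proposition 1(b), and Proposition 3(b) matches Proposition 1(a) for any fixed $\Lambda\ge5$, up to logarithmic factors.

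## 6 Conclusion

For stable chains satisfying (C2), replacing the sort by a balanced selection raises the worst-case exponent from $1/(s+1)$ to $1/2$, up to logarithms, with nearly linear work per step. No deterministic method with as many evaluations has a better exponent. The optimal growth with the number of steps is $n$ under (C1) and (C2) with $\Lambda\ge5$. It is $n^{3/4}$ for stable monotone chains that move along the axes.

Some questions remain open. We have not determined the logarithmic factors. For chains that satisfy the hypotheses of [ELL08] without being assumed monotone, our results place the exponent of $n$ between $3/4$ and $1$. The method approximates distributions and does not preserve $N$ separate paths, and we have not tested it numerically.

## References

- [ABN18] Aistleitner, C., Bilyk, D., Nikolov, A.: Tusnády's problem, the transference principle, and non-uniform QMC sampling. In: *Monte Carlo and Quasi-Monte Carlo Methods 2016*. Springer, 169–180 (2018)
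- [ALS21] Alweiss, R., Liu, Y.P., Sawhney, M.: Discrepancy minimization via a self-balancing walk. In: *Proceedings of STOC 2021*. arXiv:2006.14009
- [DDPZ26] Du, J., Dick, J., Pan, Z., Zhu, H.: Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431 (2026)
- [DM21] Dwivedi, R., Mackey, L.: Kernel thinning. arXiv:2105.05842 (2021)
- [ELL08] El Haddad, R., Lécot, C., L'Ecuyer, P.: Quasi-Monte Carlo simulation of discrete-time Markov chains on multidimensional state spaces. In: *Monte Carlo and Quasi-Monte Carlo Methods 2006*. Springer, 413–429 (2008)
- [ELLN10] El Haddad, R., Lécot, C., L'Ecuyer, P., Nassif, N.: Quasi-Monte Carlo methods for Markov chains with continuous multi-dimensional state space. *Mathematics and Computers in Simulation*, **81**, 560–567 (2010)
- [GC15] Gerber, M., Chopin, N.: Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B*, **77**, 509–579 (2015)
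- [GFL26] Guo, S., Fang, E.X., Lu, J.: Vector balancing in polynomial time. arXiv:2609.23540 (2026)
- [LT04] Lécot, C., Tuffin, B.: Quasi-Monte Carlo methods for estimating transient measures of discrete time Markov chains. In: *Monte Carlo and Quasi-Monte Carlo Methods 2002*. Springer, 329–343 (2004)
- [LLT08] L'Ecuyer, P., Lécot, C., Tuffin, B.: A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, **56**, 958–975 (2008)
- [LMLT18] L'Ecuyer, P., Munger, D., Lécot, C., Tuffin, B.: Sorting methods and convergence rates for Array-RQMC: some empirical comparisons. *Mathematics and Computers in Simulation*, **143**, 191–201 (2018)
- [LL12] Litterer, C., Lyons, T.: High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, **22**, 1301–1327 (2012)
- [Mat99] Matoušek, J.: *Geometric Discrepancy*. Springer, Berlin (1999)
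- [Nie92] Niederreiter, H.: *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, Philadelphia (1992)
- [Pap93] Papageorgiou, A.: Integration of monotone functions of several variables. *Journal of Complexity*, **9**, 252–268 (1993)
- [Rag88] Raghavan, P.: Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, **37**, 130–143 (1988)
- [SDM22] Shetty, A., Dwivedi, R., Mackey, L.: Distribution compression in near-linear time. In: *Proceedings of ICLR 2022*. arXiv:2111.07941
- [SYKY13] Shiraga, T., Yamauchi, Y., Kijima, S., Yamashita, M.: Deterministic random walks for rapidly mixing chains. arXiv:1311.3749 (2013)
- [Spe77] Spencer, J.: Balancing games. *Journal of Combinatorial Theory, Series B*, **23**, 68–74 (1977)
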